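# A sharp regularization threshold for the Krasnosel'skiĭ-Mann method with non-self-adjoint preconditioners in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Artsawang's preconditioned Krasnosel'skiĭ-Mann method multiplies the iterate by a Tikhonov factor $\delta_k$ and then takes two forward-backward steps. Its convergence theory requires a self-adjoint preconditioner $M$. We study how far this requirement can be relaxed for solvable composite convex minimization problems in a Hilbert space. We assume that $M$ is bounded and strongly monotone, the step size obeys the usual bound, the relaxation parameters converge, and $k(1-\delta_k)\to c<\infty$. If $c\ge1$, then for every such $M$ the iterates converge strongly to a minimizer and the objective error is $o(1/k)$. In infinite dimensions the constant $1$ is optimal: for each $c<1$ we construct a block triangular $M$ and a smooth convex function with a minimizer for which the iterates escape to infinity. For an individual $M$ we locate the critical value of $c$ within a factor of two. In particular, every $c>0$ suffices if and only if $M-M^*$ is compact.

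**Keywords:** Krasnosel'skiĭ-Mann method; non-self-adjoint preconditioner; Tikhonov regularization; strong convergence; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the convex minimization problem

$$\text{minimize } F(x):=f(x)+g(x)\quad\text{over } x\in\mathcal H, \tag{1.1}$$

where $f$ is proper, convex and lower semicontinuous, and $g$ is convex with a Lipschitz gradient. This is the monotone inclusion $0\in Ax+Bx$ with $A=\partial f$ and $B=\nabla g$.

The forward-backward method goes back to Lions and Mercier [1]. Its preconditioned version, studied for instance by Lorenz and Pock [2], uses the operator

$$T:=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B). \tag{1.2}$$

Boţ, Csetnek and Meier [3] obtained strong convergence of the Krasnosel'skiĭ-Mann method for a nonexpansive operator by inserting Tikhonov factors $\delta_k\to1$. In 2023, Artsawang [4] combined the two ideas in the scheme

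$$(\mathbf{A23})\qquad x_{k+1}=T\big(\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k)\big). \tag{1.3}$$

Strong convergence is proved in [4] for self-adjoint positive definite $M$, using the nonexpansiveness of $T$ in the $M$-norm. All the concrete schedules there have the form $\delta_k=1-c/(k+1)$. The illustration of the hypotheses uses $c=1$, and the experiments favor $c=0.0005$.

There is a practical reason to drop self-adjointness. If $f$ is separable and $M$ is block triangular, the backward step in (1.2) can be computed one block at a time. However, $T$ then need not be nonexpansive in any equivalent norm, and existing methods compensate with a correction step. Latafat and Patrinos [5] proved weak convergence of

$$(\mathbf{LP17})\qquad x_{k+1}=x_k+\gamma_kQ^{-1}M(Tx_k-x_k),$$

where $Q$ is an auxiliary self-adjoint operator and $\gamma_k$ is a computed step length. Write $S$ and $K$ for the self-adjoint and skew parts of $M$. Briceño-Arias and Davis [6] proved weak convergence of

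$$(\mathbf{BD18})\qquad x_{k+1}=Tx_k-S^{-1}K(x_k-Tx_k)$$

under a smallness condition on $K$. Bùi and Combettes [7] treat general kernels by projecting onto half-spaces, and obtain strong convergence through Haugazeau projections. Uncorrected matrix splitting methods were analyzed by Luo and Tseng [8] in finite dimensions under error bounds.

We show that, for problem (1.1), the Tikhonov factor already present in (1.3) can replace the correction step, and we quantify how much regularization is needed. Suppose that (1.1) has a solution, the usual step size bound holds, $(\alpha_k)$ converges and $k(1-\delta_k)\to c<\infty$. For bounded, strongly monotone $M$, let $\kappa$ be the essential norm of $S^{-1/2}KS^{-1/2}$, and put

$$\Theta(\kappa):=\frac{\sqrt{1+\kappa^2}-1}{\sqrt{1+\kappa^2}+1}=\frac{\kappa^2}{(1+\sqrt{1+\kappa^2})^2}. \tag{1.4}$$

- If $c>\Theta(\kappa)$, then (1.3) converges strongly and the objective error is $o(1/k)$.
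- If $c<\Theta(\kappa/\sqrt2)$, then on some smooth convex problem $\|x_k\|\to\infty$ and the objective error decays polynomially more slowly than $1/k$.

These two bounds differ by a factor of at most two, and both tend to $1$ as $\kappa\to\infty$. Hence, in infinite dimensions, the method works for all preconditioners exactly when $c\ge1$.

The value $c=1$ also appears in the work of Suh, Park and Ryu [9] and of Boţ and Nguyen [10] on anchored monotone flows. There it marks the onset of the fastest residual rate, and strong convergence holds for every $c>0$. Here it decides whether convergence can be guaranteed at all.

Our convergence proof uses the blow-up strategy familiar from elliptic equations [11], together with a Lyapunov function of Popov type [12]. The lower bound uses the smooth convex interpolation inequalities of [13] and a smoothed maximum of affine functions, as in [14]. Its main ingredient is an explicit self-similar curve.

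## 2. Preliminaries

We first fix the terminology and record three auxiliary facts.

A *preconditioner* is a bounded linear operator $M:\mathcal H\to\mathcal H$ such that $\langle Mx,x\rangle\ge m\|x\|^2$ for some $m>0$ and all $x$. We write

$$S=\tfrac12(M+M^*),\qquad K=\tfrac12(M-M^*),\qquad \kappa=\kappa(M)=\|S^{-1/2}KS^{-1/2}\|_e ,$$

where $\|\cdot\|_e$ is the distance to the compact operators. Thus $\kappa=0$ if and only if $M-M^*$ is compact. We also put $\|x\|_S^2=\langle Sx,x\rangle$.

**Definition 2.1.** A pair $(f,g)$ is *admissible for $M$* if:

(i) $f:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous;

(ii) $g:\mathcal H\to\mathbb R$ is convex and differentiable, with $\|\nabla g(x)-\nabla g(y)\|_{S^{-1}}\le\|x-y\|_S$ for all $x,y$;

(iii) $\Omega:=\operatorname{argmin}(f+g)$ is nonempty.

For self-adjoint $M$, condition (ii) is the $M$-cocoercivity of $\nabla g$ required in [4], by the Baillon-Haddad theorem [15].

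The operator $M+\lambda\partial f$ is maximally and strongly monotone. Hence $T=(M+\lambda\partial f)^{-1}(M-\lambda\nabla g)$ is single-valued and everywhere defined [15]. By the Lions-Stampacchia theorem [16], there is exactly one point $\bar x$ with

$$\bar x\in\Omega,\qquad \langle M\bar x,z-\bar x\rangle\ge0\quad\forall z\in\Omega. \tag{2.1}$$

For self-adjoint $M$, it is the minimizer of least $M$-norm.

The change of variable $x\mapsto S^{1/2}x$ replaces $M,f,g$ by $S^{-1/2}MS^{-1/2}$, $f\circ S^{-1/2}$, $g\circ S^{-1/2}$. It preserves (1.3), (2.1), admissibility and $\kappa$. We may also absorb $\lambda\in(0,1]$ into $f$ and $g$, and subtract a constant. In the proofs we therefore assume

$$M=I+K,\qquad \lambda=1,\qquad \min F=0. \tag{2.2}$$

Then $\langle Mx,x\rangle=\|x\|^2$, $\|M^{-1}\|\le1\le\|M\|$ and $\kappa=\|K\|_e$.

The first lemma is the usual proximal gradient inequality, whose proof does not use symmetry.

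**Lemma 2.1.** *Let $(f,g)$ be admissible and assume (2.2). For $y,w\in\mathcal H$ and $u=y-Ty$,*

$$F(Ty)\le F(w)+\langle Mu,y-w\rangle-\tfrac12\|u\|^2 .$$

*Proof.* Since $Mu-\nabla g(y)\in\partial f(Ty)$, we have $f(Ty)\le f(w)+\langle Mu-\nabla g(y),Ty-w\rangle$. The descent lemma and convexity give $g(Ty)\le g(w)+\langle\nabla g(y),Ty-w\rangle+\frac12\|u\|^2$. Add the two inequalities and use $\langle Mu,u\rangle=\|u\|^2$. □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultrapower* $\widetilde{\mathcal H}$ consists of the classes $[x_n]$ of bounded sequences in $\mathcal H$, modulo those with $\lim_{\mathcal U}\|x_n\|=0$. It is a Hilbert space under $\langle[x_n],[y_n]\rangle=\lim_{\mathcal U}\langle x_n,y_n\rangle$ [17]. It contains $\mathcal H$ as the constant sequences, and bounded operators on $\mathcal H$ act on it termwise. We decompose $X\in\widetilde{\mathcal H}$ as $X^\circ+X^\perp$, with $X^\circ\in\mathcal H$ and $X^\perp\perp\mathcal H$.

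**Lemma 2.2.** *If $X=[x_n]$, then $X^\circ$ is the weak limit of $(x_n)$ along $\mathcal U$. A bounded skew operator $K$ on $\mathcal H$ leaves $\mathcal H^\perp$ invariant, and $\|KX^\perp\|\le\|K\|_e\|X^\perp\|$.*

*Proof.* Testing against constant sequences gives the first assertion. The extension of $K$ is skew and preserves $\mathcal H$, so it preserves $\mathcal H^\perp$. Compact operators are weak-to-norm continuous on bounded sets, so they vanish on $\mathcal H^\perp$. This gives the bound. □

Let $\mathcal E=L^2((0,\infty);\mathbb C)$, regarded as a real Hilbert space with inner product $\operatorname{Re}\int\bar\phi\chi$. The next lemma follows a standard argument for essential numerical ranges; compare [18].

**Lemma 2.3.** *If $K$ is bounded and skew and $0<\kappa_0<\|K\|_e$, there is a real linear isometry $V:\mathcal E\to\mathcal H$ with $\langle KV\phi,V\chi\rangle=\kappa_0\langle i\phi,\chi\rangle$ for all $\phi,\chi\in\mathcal E$.*

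*Proof.* We choose pairs $e_n,e_n'$ inductively. Let $\mathcal L$ be the orthogonal complement of the vectors already chosen and their images under $K$, and let $\Pi$ be the projection onto $\mathcal L$. Since $K-\Pi K\Pi$ has finite rank, some unit vector $e_n\in\mathcal L$ satisfies $\|\Pi Ke_n\|>\kappa_0$.

The vector $\Pi Ke_n$ is orthogonal to $e_n$, and $\mathcal L$ is infinite-dimensional. Hence some unit vector $e_n'\in\mathcal L$ orthogonal to $e_n$ satisfies $\langle Ke_n,e_n'\rangle=\kappa_0$. The chosen vectors are orthonormal, and the matrix entries of $K$ between different pairs vanish. For a complex orthonormal basis $(\phi_n)$ of $\mathcal E$, set $V\phi_n=e_n$ and $V(i\phi_n)=e_n'$. □

## 3. Main results

We analyze the method of [4] without modification, except that $M$ need not be self-adjoint.

---

**Algorithm 1**

**Initialization:** Fix $\lambda\in(0,1]$, sequences $(\alpha_k)\subset[0,1]$ and $(\delta_k)\subset(0,1]$, and $x_1\in\mathcal H$.

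**Iterative steps:** With $T=(M+\lambda\partial f)^{-1}(M-\lambda\nabla g)$, compute for $k\ge1$

$$y_k=\delta_kx_k,\qquad z_k=\alpha_ky_k+(1-\alpha_k)Ty_k,\qquad x_{k+1}=Tz_k .$$

---

**Assumption 3.1.** The sequence $(\alpha_k)$ converges, and $k(1-\delta_k)\to c\in[0,\infty)$.

**Remark 3.1.** Every concrete parameter choice for (1.3) in [4] satisfies Assumption 3.1. We do not require $(\alpha_k)$ or $(\delta_k)$ to have bounded variation, and $\alpha_k$ may tend to $0$.

We use the notation $\varepsilon_k=1-\delta_k$, $\beta_k=1-\alpha_k$, $\gamma=\lim(1+\beta_k)$, and

$$u_k=y_k-Ty_k,\quad v_k=z_k-Tz_k,\quad d_k=\beta_ku_k+v_k,\quad r_k=(\beta_k\|u_k\|^2+\|v_k\|^2)^{1/2}.$$

Then $x_{k+1}=y_k-d_k=x_k-\varepsilon_kx_k-d_k$ and $\|d_k\|^2\le2r_k^2$.

**Lemma 3.1.** *Let $(f,g)$ be admissible and assume (2.2). For $k\ge2$ and $w\in\mathcal H$, the value $F(x_k)$ is finite and*

$$F(x_{k+1})+\tfrac14r_k^2\le F(x_k)+\|M\|^2\varepsilon_k^2\|x_k\|^2, \tag{3.1}$$

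$$(1+\beta_k)\big(F(x_{k+1})-F(w)\big)\le\langle Md_k,x_{k+1}-w\rangle+3\|M\|r_k^2. \tag{3.2}$$

*Proof.* The range of $T$ lies in $\operatorname{dom}f$, which gives finiteness. We drop the index $k$ and write $x^+=x_{k+1}$. Apply Lemma 2.1 to the pairs $(z,\alpha x+\beta Ty)$ and $(y,x)$. By convexity of $F$,

$$F(x^+)\le F(x)-\varepsilon\langle M(\beta u+\alpha v),x\rangle-\tfrac12r^2 .$$

Since $\|\beta u+\alpha v\|\le r$, Young's inequality gives (3.1).

Next, Lemma 2.1 for the pairs $(z,Ty)$ and $(y,w)$, and then for the pair $(z,w)$, gives

$$\begin{aligned}
F(x^+)&\le F(w)+\langle Mu,y-w\rangle+\alpha\langle Mv,u\rangle,\\
F(x^+)&\le F(w)+\langle Mv,y-w\rangle-\beta\langle Mv,u\rangle .
\end{aligned}$$

Add $\beta$ times the first line to the second and use $y=x^++d$. We obtain

$$(1+\beta)(F(x^+)-F(w))\le\langle Md,x^+-w\rangle+\|d\|^2-\beta^2\langle Mv,u\rangle ,$$

which implies (3.2). □

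**Theorem 3.1.** *Let $M$ be a preconditioner, let $(f,g)$ be admissible for $M$, and let $(x_k)$ be generated by Algorithm 1 under Assumption 3.1. If*

$$\rho\le1\qquad\text{and}\qquad\rho<c+\frac{1+c}{\sqrt{1+\kappa^2}}, \tag{3.3}$$

*then*

$$F(x_k)-\min F=o(k^{-\rho})\qquad\text{and}\qquad\|x_k-\bar x\|^2=o(k^{1-\rho}).$$

*In particular, if $c>\Theta(\kappa)$, then $x_k\to\bar x$ strongly and $F(x_k)-\min F=o(1/k)$.*

*Proof.* The last assertion is the case $\rho=1$. Assume (2.2) and put

$$\mu=\frac{1-\rho}2,\qquad p=\mu+c,\qquad q=\max\{\rho-c,0\},\qquad N_k=\|x_k-\bar x\|^2+\gamma kF(x_k).$$

By (3.3), $\mu\ge0$ and $p>0$. We must show that $N_k=o(k^{2\mu})$. It suffices to do so under the extra hypothesis

$$q=0\qquad\text{or}\qquad N_k=o(k^2). \tag{3.4}$$

Indeed, the case $\rho=-1$ has $q=0$, and its conclusion is the second alternative in (3.4).

Suppose that $\limsup k^{-2\mu}N_k>0$. We rescale the iterates to obtain a nonzero continuous-time limit, and then show that this limit must vanish.

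*Step 1: rescaling.* There are indices $k_n\to\infty$ and a constant $C_0$ such that, with $R_n=N_{k_n}^{1/2}$, the sequence $k_n^{-\mu}R_n$ has a limit in $(0,\infty]$ and

$$N_j\le C_0(j/k_n)^{2\mu}R_n^2\qquad(2\le j\le k_n).$$

To see this, take successive record indices of $k^{-2\mu}N_k$ if that sequence is unbounded, and indices realizing its upper limit otherwise. Thus $R_n\to R\in(0,\infty]$, and $R<\infty$ is possible only if $\mu=0$. Put $b=\bar x/R$, with $b=0$ when $R=\infty$.

For $0<t\le1$, let $j_n(t)=\max\{2,\lceil tk_n\rceil\}$ and define

$$X(t)=\Big[\frac{x_{j_n(t)}-\bar x}{R_n}\Big]\in\widetilde{\mathcal H},\qquad \varphi(t)=\lim_{\mathcal U}\frac{\gamma k_nF(x_{j_n(t)})}{R_n^2}\ge0 .$$

Then

$$\|X(t)\|^2+t\varphi(t)\le C_0t^{2\mu},\qquad\|X(1)\|^2+\varphi(1)=1. \tag{3.5}$$

*Step 2: regularity of the limit.* Fix $t_0\in(0,1)$; constants $C$ may depend on $t_0$. For $t_0\le t<t+h\le1$, let $J_n=\{j:j_n(t)\le j<j_n(t+h)\}$. Then $|J_n|/k_n\to h$, and $\varepsilon_j\|x_j\|\le CR_n/k_n$ on $J_n$.

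Put $a_j=r_j+\varepsilon_j\|x_j\|$. Both $\|d_j\|$ and $\|x_{j+1}-x_j\|$ are at most $\sqrt2\,a_j$. By (3.1),

$$a_j^2\le8\big(F(x_j)-F(x_{j+1})\big)+CR_n^2/k_n^2 .$$

Set $\Delta(t,h)=\frac8\gamma(\varphi(t)-\varphi(t+h))+Ch$, with this same constant $C$. Summation and the Cauchy-Schwarz inequality give

$$\lim_{\mathcal U}\frac{k_n}{R_n^2}\sum_{j\in J_n}a_j^2\le\Delta(t,h),\qquad \lim_{\mathcal U}\Big(\frac1{R_n}\sum_{j\in J_n}a_j\Big)^2\le h\Delta(t,h). \tag{3.6}$$

In particular $\Delta\ge0$. So on $[t_0,1]$ the function $\varphi$ is the sum of a nonincreasing function and a linear function.

Also, $\|X(t+h)-X(t)\|^2\le2h\Delta(t,h)$, and $\Delta$ is additive over adjacent intervals. For nonoverlapping intervals in $[t_0,1]$ we therefore have

$$\sum_i\|X(t_i+h_i)-X(t_i)\|\le\Big(2\Delta(t_0,1-t_0)\sum_ih_i\Big)^{1/2}.$$

Hence $X$ is locally absolutely continuous on $(0,1]$. Such a curve in a Hilbert space is differentiable almost everywhere [19, Appendix].

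*Step 3: a subgradient inequality.* Let $t\in(0,1)$ be a point where $X$ and $\varphi$ are both differentiable, and put

$$\xi(t)=-M\Big(\dot X(t)+\frac ct\big(X(t)+b\big)\Big).$$

Let $(w_n)$ be any sequence for which $(w_n-\bar x)/R_n$ and $k_nF(w_n)/R_n^2$ are bounded. Write $Q=[(w_n-\bar x)/R_n]$ and $\chi=\lim_{\mathcal U}\gamma k_nF(w_n)/R_n^2$. We claim that

$$\varphi(t)-\chi\le\langle\xi(t),X(t)-Q\rangle. \tag{3.7}$$

Sum (3.2) with $w=w_n$ over $J_n$, divide by $R_n^2$, and take the limit along $\mathcal U$. By (3.1), for $j\in J_n$,

$$F(x_{j+1})\ge F(x_{j_n(t+h)})-C|J_n|R_n^2/k_n^2 .$$

The limit of the left side is therefore at least $h(\varphi(t+h)-\chi-Ch)$.

On the right side, the terms $r_j^2$ contribute $0$, by (3.6). Replacing each $x_{j+1}$ by $x_{j_n(t)}$ changes the limit by at most $2\|M\|h\Delta(t,h)$, which is $o(h)$ as $h\downarrow0$. Finally, $d_j=x_j-x_{j+1}-\varepsilon_jx_j$ and $\sum_{J_n}\varepsilon_j\to c\log(1+h/t)$. Using (3.6) again, we get

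$$\Big[\frac1{R_n}\sum_{j\in J_n}d_j\Big]=X(t)-X(t+h)-\frac{ch}t\big(X(t)+b\big)+o(h).$$

Dividing by $h$ and letting $h\downarrow0$ proves (3.7).

Take $w_n=x_{j_n(s)}$ in (3.7), divide by $t-s$, and let $s\uparrow t$. Then take $w_n=\bar x$. This gives, almost everywhere,

$$\dot\varphi\le\langle\xi,\dot X\rangle,\qquad\varphi\le\langle\xi,X\rangle. \tag{3.8}$$

We also claim that

$$q\varphi\le q\langle\xi,X^\perp\rangle\ \text{ almost everywhere},\qquad\langle Mb,X\rangle\ge0\ \text{ everywhere}. \tag{3.9}$$

Suppose first that $R<\infty$. Then $F(x_{j_n(t)})\to0$. By Lemma 2.2 and weak lower semicontinuity, $\bar x+RX^\circ(t)\in\Omega$. Using this point as $w_n$ in (3.7), and as $z$ in (2.1), gives (3.9).

Suppose next that $R=\infty$. Then $b=0$, and we may assume $q>0$. By (3.4), $R_n=o(k_n)$. For each fixed $\eta>0$ and all large $n$, convexity gives

$$F\Big(\bar x+\eta\,\frac{x_{j_n(t)}-\bar x}{R_n}\Big)\le\frac\eta{R_n}F(x_{j_n(t)})=O(R_n/k_n)\to0 .$$

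Hence $\bar x+\eta X^\circ(t)\in\Omega$ for every $\eta>0$. The choice $w_n=\bar x+R_nX^\circ(t)$ in (3.7) now gives (3.9).

*Step 4: the limit vanishes.* Put $t=e^\tau$ with $\tau\le0$, and let a prime denote $d/d\tau$. Define

$$Z=t^{-\mu}X(t),\qquad\Phi=t^\rho\varphi(t),\qquad W=Z'+pZ,\qquad\zeta=t^{1-\mu}\xi(t).$$

By (3.5), $Z$ and $\Phi$ are bounded. Since $b=0$ when $\mu>0$, we have $\zeta=-M(W+cb)$. Relations (3.8) and (3.9) give

$$\Phi'\le\rho\Phi+\langle\zeta,Z'+\mu Z\rangle,\qquad0\le\Phi\le\langle\zeta,Z\rangle,\qquad q\Phi\le q\langle\zeta,Z^\perp\rangle .$$

As $\rho\le c+q$, it follows that

$$\Phi'\le\langle\zeta,W\rangle+q\langle\zeta,Z^\perp\rangle=-\|W\|^2-c\langle Mb,W\rangle-q\langle MW^\perp,Z^\perp\rangle .$$

Consider the bounded function

$$E=\Phi+c\langle Mb,Z\rangle+p\|Z\|^2+\frac q2\|Z^\perp\|^2 .$$

Its four terms are nonnegative, so $E(0)>0$ by (3.5). Expand $W$, discard the nonpositive term $-cp\langle Mb,Z\rangle$, and apply Lemma 2.2. The result is

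$$\begin{aligned}
E'\le{}&-\|(Z^\circ)'\|^2-p^2\|Z^\circ\|^2\\
&-\Big(\|(Z^\perp)'\|^2-q\kappa\|(Z^\perp)'\|\,\|Z^\perp\|+p(p+q)\|Z^\perp\|^2\Big).
\end{aligned}$$

The quadratic form in parentheses is positive definite if $q^2\kappa^2<4p(p+q)$. This is clear when $q=0$. When $q>0$, we have $2p+q=1+c$, so $4p(p+q)=(1+c)^2-q^2$ and the condition follows from (3.3). Thus, for some $\eta>0$,

$$E'\le-\eta\big(\|Z'\|^2+\|Z\|^2\big)\quad\text{almost everywhere}.$$

By Step 2, $E$ is locally the sum of a nonincreasing function and an absolutely continuous function. Therefore

$$E(0)+\eta\int_\tau^0\big(\|Z'\|^2+\|Z\|^2\big)\le E(\tau)\qquad(\tau<0). \tag{3.10}$$

Since $E$ is bounded, the integral over $(-\infty,0)$ is finite. So there are points of differentiability $\tau_i\to-\infty$ with $Z(\tau_i)\to0$ and $Z'(\tau_i)\to0$. At these points $\zeta$ is bounded, and $\Phi\le\langle\zeta,Z\rangle\to0$. Hence $E(\tau_i)\to0$, and (3.10) contradicts $E(0)>0$. □

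We turn to the lower bound. The following curve will carry the rescaled iterates.

**Lemma 3.2.** *Let $M=I+K$ with $K$ skew, and let $0<a<\frac12$ satisfy $1-2a>(1+\kappa^2/2)^{-1/2}$. There are smooth maps $Y:(0,\infty)\to\mathcal H$ and $H:\mathbb R\to\mathbb R$ and constants $C,C_1>0$ such that, with $\xi=-M\dot Y$:*

(i) *$\|Y(s)\|=s^a$, $\|\xi(s)\|\le Cs^{a-1}$ and $\|\dot\xi(s)\|\le Cs^{a-2}$;*

(ii) *$\langle\xi(s),Y(t)\rangle=t^{2a-1}H(\log(t/s))$ for all $s,t>0$;*

(iii) *$H(0)>0$, $H''(0)<0$, and $uH'(u)<0$ for $u\ne0$;*

(iv) *$H(u)\sim-C_1e^{(1-a)u}/u$ as $u\to\pm\infty$.*

*Proof.* Put $\nu=\sqrt{a(1-a)/2}$ and $\kappa_0=4\nu/(1-2a)$. Then $1+\kappa_0^2/2=(1-2a)^{-2}$, so $0<\kappa_0<\kappa$. With $V$ from Lemma 2.3, define

$$Y(s)=V\big(\omega\mapsto s^{a+i\nu\omega}e^{-\omega/2}\big).$$

Smoothness and (i) follow because the weight $e^{-\omega}$ has mass one and finite moments. With $v=\nu\log(t/s)$,

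$$\langle MY(s),Y(t)\rangle=(st)^a\operatorname{Re}\frac{1-i\kappa_0}{1-iv}=(st)^a\psi(v),\qquad\psi(v):=\frac{1+\kappa_0v}{1+v^2}.$$

Differentiation in $s$ gives (ii), with

$$H(u)=e^{(1-a)u}\big(\nu\psi'(\nu u)-a\psi(\nu u)\big).$$

We have

$$\psi'(v)=\frac{\kappa_0-2v-\kappa_0v^2}{(1+v^2)^2},\qquad\psi''(v)=\frac{-2-6\kappa_0v+6v^2+2\kappa_0v^3}{(1+v^2)^3}.$$

Thus $H(0)=\nu\kappa_0-a=a/(1-2a)>0$, and (iv) holds with $C_1=a\kappa_0/\nu$. By the choice of $\nu$ and $\kappa_0$, with $v=\nu u$,

$$H'(u)=\nu^2e^{(1-a)u}\Big(\psi''+\frac4{\kappa_0}\psi'-2\psi\Big)(v)=-2\nu^2e^{(1-a)u}\frac{vP(v)}{(1+v^2)^3},$$

where

$$P(v)=4\kappa_0+\Big(\kappa_0v^2-v+\frac4{\kappa_0}\Big)+v^2\Big(\kappa_0v^2+3v+\frac4{\kappa_0}\Big).$$

The two quadratics have discriminants $-15$ and $-7$. Hence $P>0$ on $\mathbb R$, which proves (iii). □

**Theorem 3.2.** *Let $M$ be a preconditioner, and let the parameters of Algorithm 1 satisfy Assumption 3.1. Suppose that*

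$$c+\frac{1+c}{\sqrt{1+\kappa^2/2}}<\rho<1. \tag{3.11}$$

*Then there are a pair $(0,g)$ admissible for $M$ and a point $x_1$ for which Algorithm 1 satisfies*

$$g(x_k)-\min g=k^{-\rho+o(1)}\qquad\text{and}\qquad\|x_k\|^2=k^{1-\rho+o(1)}.$$

*The Lipschitz constant of $\nabla g$ can be taken arbitrarily small. An exponent satisfying (3.11) exists exactly when $c<\Theta(\kappa/\sqrt2)$.*

*Proof.* The last sentence follows from (1.4). We may assume $M=I+K$. For $\lambda=1$ and any $L\in(0,1)$, we construct an example whose gradient is $L$-Lipschitz. For general $\lambda$, use the constant $\lambda L$ and divide the resulting function by $\lambda$.

Define $a$ by $1-2a=(\rho-c)/(1+c)$. By (3.11), Lemma 3.2 applies, and

$$\mu:=(1+c)a-c=\frac{1-\rho}2>0 .$$

We first prescribe the iterates and their gradients, and then find a convex function with these gradients.

*Step 1: the orbit.* Put

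$$\pi_k=(\delta_1\cdots\delta_k)^{-1},\qquad h_k=(1+\beta_k)\pi_k,\qquad s_k=1+\sum_{i<k}h_i .$$

Assumption 3.1 gives $\pi_k=k^{c+o(1)}$. It also gives $\pi_j/\pi_k\to r^c$ whenever $j,k\to\infty$ with $j/k\to r\in(0,\infty)$. Since $(k+1)\pi_{k+1}-k\pi_k\sim(1+c)\pi_k$, the Stolz-Cesàro theorem yields

$$s_k\sim\frac{\gamma k\pi_k}{1+c},\qquad\frac{h_k}{s_k}\to0,\qquad\frac{s_k^a}{\pi_k}=k^{\mu+o(1)}. \tag{3.12}$$

Consequently $j/k\to r$ implies $s_j/s_k\to r^{1+c}$. By monotonicity of $(s_k)$, this also holds for $r=0$ and $r=\infty$.

With $\theta_k=\beta_k/(1+\beta_k)\in[0,\frac12]$, define

$$y_k=\frac{Y(s_k)}{\pi_k},\qquad z_k=\frac{(1-\theta_k)Y(s_k)+\theta_kY(s_{k+1})}{\pi_k},\qquad\xi_k=\frac1{h_k}\int_{s_k}^{s_{k+1}}\xi(s)\,ds .$$

Since $M^{-1}\xi_k=(Y(s_k)-Y(s_{k+1}))/h_k$, we have

$$z_k=y_k-\beta_kM^{-1}\xi_k,\qquad y_{k+1}=\delta_{k+1}\big(z_k-M^{-1}\xi_k\big). \tag{3.13}$$

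These are the equations of Algorithm 1 with $f=0$, provided that $\nabla g(y_k)=\nabla g(z_k)=\xi_k$.

*Step 2: interpolation inequalities.* Let $\sigma=-H''(0)/2>0$, and set

$$e_k=\frac{\sigma s_k^{2a-3}h_k^2}{\pi_k},\qquad b_k=\frac12\sum_{i\ge k}e_i,\qquad\ell_k(x)=\langle\xi_k,x\rangle-b_k .$$

As $e_i\le2\sigma s_i^{2a-3}h_i$, comparison with an integral gives $0<b_k=O(s_k^{2a-2})$. We claim that, for some $k_0$,

$$\Gamma:=\ell_k(w)-\ell_j(w)\ge\frac1{2L}\|\xi_k-\xi_j\|^2\qquad\big(j,k\ge k_0,\ w\in\{y_k,z_k\}\big). \tag{3.14}$$

By passing to subsequences, it suffices to consider triples $(j,k,w)$ with $j\ne k$, $\min\{j,k\}\to\infty$ and $j/k\to r\in[0,\infty]$. We show that along such a sequence $\Gamma$ is eventually positive and $\|\xi_k-\xi_j\|^2=o(\Gamma)$.

Let $\theta=0$ if $w=y_k$, and $\theta=\theta_k$ if $w=z_k$. Take independent random variables $s,s',t$ as follows: $s$ is uniform on $[s_j,s_{j+1}]$, $s'$ is uniform on $[s_k,s_{k+1}]$, and $t$ equals $s_{k+1}$ with probability $\theta$ and $s_k$ otherwise. Put

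$$D(s,t)=t^{2a-1}\big(H(0)-H(\log(t/s))\big)\ge0 .$$

Lemma 3.2(ii) gives

$$\Gamma=\frac1{\pi_k}\mathbb E\big[D(s,t)-D(s',t)\big]+b_j-b_k. \tag{3.15}$$

By (3.12), both $D(s',t)$ and $\pi_kb_k$ are $o(s_k^{2a-1})$, uniformly in $s'$ and $t$. Below, $\eta$ denotes positive constants.

*Case $r=1$.* Put $n=j-k$. The ratios $h_i/h_k$, $s_i/s_k$ and $e_i/e_k$ tend to $1$, uniformly for $i$ between $j$ and $k$. By Lemma 3.2(iii),

$$D(s,t)=(1+o(1))\sigma s_k^{2a-3}(s-t)^2$$

uniformly, and the same holds with $s'$ in place of $s$. Moreover,

$$\mathbb E\big[(s-t)^2-(s'-t)^2\big]=h_k^2\big(n(n+1-2\theta)+o(n^2)\big),\qquad b_j-b_k=-\tfrac n2e_k(1+o(1)).$$

Since $|\frac12-2\theta|\le\frac12$ and $|n|\ge1$, we obtain

$$\Gamma=e_k\Big(n\big(n+\tfrac12-2\theta\big)+o(n^2)\Big)\ge\big(\tfrac12-o(1)\big)n^2e_k .$$

On the other hand, Lemma 3.2(i) and (3.12) give

$$\|\xi_k-\xi_j\|^2=O(n^2h_k^2s_k^{2a-4})=O(n^2e_k/k).$$

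*Case $r\in(0,\infty]$, $r\ne1$.* Now $\log(t/s)$ stays away from $0$, so $D(s,t)\ge\eta s_k^{2a-1}$ by Lemma 3.2(iii). By (3.15) and (3.12), eventually $\Gamma\ge\eta ks_k^{2a-2}$. Meanwhile $\|\xi_k-\xi_j\|^2=O(s_k^{2a-2})$.

*Case $r=0$.* Here $u=\log(t/s)\to\infty$ uniformly, and $u\le\log t$. By Lemma 3.2(iv), $D(s,t)\ge\eta t^{2a-1}e^{(1-a)u}/u$. This dominates the negative terms in (3.15). Hence, eventually,

$$\Gamma\ge\eta\,s_j^{a-1}\frac{s_k^a}{\pi_k\log s_k}\ge s_j^{a-1},$$

where the last step uses (3.12) and $\mu>0$. Meanwhile $\|\xi_k-\xi_j\|^2=O(s_j^{2a-2})=o(s_j^{a-1})$.

This proves (3.14).

*Step 3: the function.* Put $x^*=-Y(1)$. By Lemma 3.2(ii) and (iv),

$$\langle\xi_j,x^*\rangle\sim-C_1\frac{s_j^{a-1}}{\log s_j},$$

whereas $\|\xi_j\|^2=O(s_j^{2a-2})$. After increasing $k_0$, we therefore have $\ell_j(x^*)+\|\xi_j\|^2/(2L)\le0$ for all $j\ge k_0$. Define

$$G(x)=\sup_{j\ge k_0}\Big\{\ell_j(x)+\frac{\|\xi_j\|^2}{2L}\Big\},\qquad g(x)=\min_{z\in\mathcal H}\Big\{G(z)+\frac L2\|x-z\|^2\Big\}.$$

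The function $G$ is convex and Lipschitz. It is nonnegative because $\xi_j\to0$ and $b_j\to0$, and $G(x^*)=0$. Its Moreau envelope $g$ is convex with an $L$-Lipschitz gradient [15], and $\min g=g(x^*)=0$.

Let $k\ge k_0$ and $w\in\{y_k,z_k\}$. At the point $w-\xi_k/L$, the $k$th affine function defining $G$ exceeds the $j$th by

$$\ell_k(w)-\ell_j(w)-\frac1{2L}\|\xi_k-\xi_j\|^2\ge0 .$$

Hence $\xi_k\in\partial G(w-\xi_k/L)$. This is the optimality condition for the minimum defining $g(w)$, so

$$\nabla g(w)=\xi_k,\qquad g(w)=\ell_k(w). \tag{3.16}$$

*Step 4: the starting point and the rates.* The map $M^{-1}\nabla g$ is a strict contraction. Hence $I-\beta M^{-1}\nabla g$ is a bijection of $\mathcal H$ for every $\beta\in[0,1]$. Since $\delta_k>0$, each step of Algorithm 1 is a bijection. We can thus choose $x_1$ so that $x_{k_0}=y_{k_0}/\delta_{k_0}$. By (3.13) and (3.16), $x_k=y_k/\delta_k$ for all $k\ge k_0$.

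Now (3.12) gives $\|x_k\|=k^{\mu+o(1)}$. Also $\|x_k-y_k\|=O(s_k^{a-1})$, so $g(x_k)-g(y_k)=O(s_k^{2a-2})$. By (3.16) and Lemma 3.2(ii),

$$g(x_k)=\big(H(0)+o(1)\big)\frac{s_k^{2a-1}}{\pi_k}=k^{(1+c)(2a-1)-c+o(1)}=k^{-\rho+o(1)}.\qquad\square$$

We say that Algorithm 1, with given parameters, is *convergent for $M$* if its iterates converge strongly to a minimizer for every admissible pair and every starting point.

**Corollary 3.1.** *Let $\mathcal H$ be infinite-dimensional and let Assumption 3.1 hold. Algorithm 1 is convergent for every preconditioner if and only if $c\ge1$. If $c<1$, it can produce $\|x_k\|\to\infty$ even with a two-by-two block triangular preconditioner.*

*Proof.* Sufficiency follows from Theorem 3.1, since $\Theta<1$. For necessity, identify $\mathcal H$ with $\mathcal G\times\mathcal G$, where $\mathcal G$ is infinite-dimensional. For $0<t<1$, let

$$M_t=\begin{pmatrix}I&0\\2tI&I\end{pmatrix},\qquad\text{so that}\qquad S^{-1/2}KS^{-1/2}=\frac t{\sqrt{1-t^2}}\begin{pmatrix}0&-I\\I&0\end{pmatrix}. \tag{3.17}$$

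Then $M_t$ is a preconditioner, and $\kappa(M_t)=t/\sqrt{1-t^2}\to\infty$ as $t\uparrow1$. If $c<1$, Theorem 3.2 applies for $t$ close to $1$. □

**Corollary 3.2.** *For a preconditioner $M$, the following are equivalent:*

(i) *Algorithm 1 is convergent for $M$ whenever Assumption 3.1 holds with $c>0$;*

(ii) *$M-M^*$ is compact.*

*Proof.* If $M-M^*$ is compact, then $\Theta(\kappa)=0$ and Theorem 3.1 applies. Otherwise, apply Theorem 3.2 with $\delta_k=1-c/(k+1)$ and $0<c<\Theta(\kappa/\sqrt2)$. □

## 4. Examples

This section evaluates the bounds for particular parameters and shows that the restriction to minimization problems is needed. All values come from the formulas above; no simulations are involved.

**Example 4.1.** Let $0<c<1$. By Theorem 3.1, Algorithm 1 is convergent for $M$ if $\kappa<2\sqrt c/(1-c)$. By Theorem 3.2, it can diverge if $\kappa>2\sqrt{2c}/(1-c)$. Table 1 lists some values, rounded in the safe direction.

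**Table 1.** Asymmetry tolerated by the schedule $\delta_k=1-c/(k+1)$.

| $c$ | 0.0005 | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| Convergent if $\kappa$ is below | 0.0447 | 0.202 | 0.702 | 2.82 | $\infty$ |
| Can diverge if $\kappa$ is above | 0.0633 | 0.286 | 0.994 | 4 | never |

For instance, the preconditioner $M_{0.1}$ in (3.17) has $\kappa>0.1$. With the parameters $\alpha_k=0.1+1/(k+1)$ and $\delta_k=1-0.0005/(k+1)$ selected in [4], it gives unbounded iterates on some smooth convex problem with a minimizer. With $\delta_k=1-1/(k+1)$, it gives strong convergence on every admissible problem.

**Example 4.2.** Theorem 3.1 does not extend to general monotone inclusions for any non-self-adjoint preconditioner $M$. Choose vectors $e_1,e_2$ with $\langle M^{-1}e_2,e_1\rangle<\langle M^{-1}e_1,e_2\rangle$, and put

$$A_0x=\langle x,e_1\rangle e_2-\langle x,e_2\rangle e_1 .$$

The operator $A_0$ is bounded and skew, hence maximally monotone, and $A_00=0$. The finite-rank operator $M^{-1}A_0$ has negative trace. It therefore has a complex eigenvalue $\omega$ with $\operatorname{Re}\omega<0$.

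Take $A=\eta A_0$ and $B=0$ in (1.2). For small $\eta>0$, the operator $T$ has the eigenvalue $\tau=(1+\lambda\eta\omega)^{-1}$ with $\operatorname{Re}\tau>1$. A step of (1.3) multiplies a corresponding eigenvector by $\delta_k\tau(\alpha_k+\beta_k\tau)$, whose modulus is at least $\delta_k\operatorname{Re}\tau$. So whenever $\delta_k\to1$, the real or the imaginary part of that eigenvector starts an unbounded orbit.

## 5. Conclusions

For general monotone inclusions, the self-adjointness required in [4] cannot be dropped. For convex minimization in infinite dimensions, under Assumption 3.1, it can be dropped entirely if and only if $c\ge1$. A given preconditioner works for every $c>0$ if and only if its skew part is compact.

We have not found the exact critical coefficient for a fixed preconditioner with noncompact skew part. Our results place it between $\Theta(\kappa/\sqrt2)$ and $\Theta(\kappa)$. We have also not treated schedules for which $k(1-\delta_k)$ has no finite limit.
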